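# An Exact Limit on the Region of Attraction of High-Order Adaptive Control Under Magnitude and Rate Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive controllers for plants with saturating actuators guarantee regions of attraction that shrink as the uncertainty bound grows. This paper shows that, for plants of high order with a vanishingly small disturbance, no controller avoids this loss. Consider fully actuated plants of order $n$ with measured state, Euclidean input limits $U$ on magnitude and $R$ on rate, and zero initial input. The unknown state matrix has norm at most $\theta$, and the real parts of its unstable eigenvalues sum to at most $h$, where $0<h\le\theta$. If the plant is known, the radius of initial states that can be kept bounded has worst-case order $\min(U,R/\theta)/h$. For large $n$, an adaptive controller attains this order when the disturbance bound is $Un^{-\gamma n}$ with $\gamma>1$. When $0<\gamma<1/4$, the best radius over all causal controllers instead converges to $(R/\theta^2)(1-e^{-\theta U/R})$, however small $h$ is. Fixed-gain control already attains this limit. At the same disturbance level, a family of single-input plants is constructed whose radius tends to infinity when the plant is known and to zero when it is not.

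## I. Introduction

An actuator with limited travel and speed can recover an unstable vehicle only from a bounded range of upsets [1], [2]. For a known plant, that range is set by the unstable modes and becomes large when they are slow [3]. A designer may hope that adaptation recovers a comparable range when the plant is uncertain.

Adaptive control under magnitude limits was analyzed in [4]. Rate limits and bounded disturbances are treated in [5], and state constraints in [6]. The starting point of this paper is the result of Gaudio, Annaswamy, Bolender, and Lavretsky [7], which covers multiple-input plants with matched uncertainty and elliptical limits on magnitude and rate. Theorem 1 of [7] certifies a ball of initial conditions whose size depends on the limits and on the uncertainty. The remarks following it observe that unstable plants cannot be stabilized globally, whereas the state of a stable plant is always bounded. This leaves a question between the two cases. If every plant under consideration is only slightly unstable, can a better controller guarantee a correspondingly large ball?

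Known lower bounds for learning-based control measure other quantities. Reference [8] proves a transient cost exponential in the dimension. References [9], [10] prove exponential sample complexity for stabilizing underactuated plants, and [11] extends the co-stabilization obstruction of [10] to linear dynamic feedback. Reference [12] bounds regret when safety limits the information available before an irreversible action, and [13] finds the exact minimax peak for a scalar plant. None of these determines the region of attraction under input limits. The closest in method is [10], which also uses nearly indistinguishable chains of states. Here each plant has a very large region of its own, the plants may be fully actuated, and the limiting radius is found exactly.

This paper answers the question for plants of high order with measured state and Euclidean input limits. There are three contributions.

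1. For fully actuated plants and a disturbance bound $Un^{-\gamma n}$ with $0<\gamma<1/4$, the optimal radius converges to that of a *scalar plant with a pole at $+\theta$*. This holds even when all plants in the class have unstable poles arbitrarily near the imaginary axis.
2. For $\gamma>1$ and large $n$, and in particular without a disturbance, adaptation recovers the worst-case known-plant radius up to an absolute constant. The transition therefore occurs at the disturbance level $Un^{-\Theta(n)}$. The constant in this exponent is located between $1/4$ and $1$ but is not determined.
3. With a single input and $0<\gamma<1/4$, the optimal radius can tend to zero while every known-plant radius tends to infinity.

The lower bound starts from the eigenvalue sensitivity of a Jordan block [14]. Bode's integral [15] is used to design perturbations that place a slow unstable pole anywhere on a short segment while keeping the total instability small. A controller that cannot detect the perturbation must nearly cancel all of these poles. Analyticity then forces it to cancel a fast unstable pole that none of the plants has. Complex analysis of one input acting on a continuum of plants is familiar from ensemble control [16]. The controllers used here adapt sliding mode control [17], low-gain Riccati design [18], and set-membership identification.

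Section II collects the required tools, and Section III defines the problem. Section IV constructs the plants and controllers. Section V states and proves the main results, and Section VI concludes.

## II. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm or its induced matrix norm, and $\|\cdot\|_1$ the $\ell^1$ norm. The coordinate vectors are $e_1,\dots,e_n$.

**Definition 1.** The *total instability* of a square matrix $A$ with eigenvalues $\lambda_k$, counted with multiplicity, is
$$H(A)=\sum_k\max(\operatorname{Re}\lambda_k,0).$$

**Proposition 1** (Bode's integral [15]). Let $G$ be a real rational function of relative degree at least two, with all poles in the open left half-plane. Let $z_k$ be the zeros of $1-G$ in the open right half-plane. Then
$$\int_0^\infty\log|1-G(i\omega)|\,d\omega=\pi\sum_k\operatorname{Re}z_k .$$

**Proposition 2** [19]. Let $(\bar A,B)$ be controllable, and let $\bar A$ have no eigenvalue on the imaginary axis. Then
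$$\bar A^TP+P\bar A=PBB^TP \tag{1}$$
has a symmetric solution $P\ge0$ for which $\bar A-BB^TP$ is Hurwitz. The eigenvalues of this matrix are the stable eigenvalues of $\bar A$ and the mirror images of the unstable ones. Taking traces gives $\operatorname{tr}(B^TPB)=2H(\bar A)$.

**Proposition 3** [20]. If all eigenvalues of $M\in\mathbb R^{n\times n}$ have real part at most $-\kappa$, then for $t\ge0$,
$$\|e^{Mt}\|\le e^{-\kappa t}\sum_{k=0}^{n-1}\frac{(2\|M\|t)^k}{k!}.$$

This is the Schur form bound of [20], since the strictly triangular part of the Schur form has norm at most $2\|M\|$. The next lemma is a form of the classical two-constants theorem.

**Lemma 1.** Let $0<s<r$. Suppose that $f$ is analytic near the half-disc $\{|z|\le r,\ \operatorname{Re}z\ge0\}$, that $|f|\le1$ on it, and that $f(s)\ne0$. Then, with $C_{s,r}$ depending only on $s$ and $r$,
$$\int_0^{r/2}\log\frac1{|f(i\omega)|}\,d\omega\le C_{s,r}\log\frac1{|f(s)|}.$$

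*Proof.* The map $\Phi(z)=r/z-z/r$ takes the open half-disc conformally onto the right half-plane. Put $y_0=\Phi(s)>0$. Poisson's inequality for bounded analytic functions [21], applied to $g=f\circ\Phi^{-1}$, gives
$$\log\frac1{|f(s)|}\ge\frac1\pi\int_{\mathbb R}\frac{y_0}{y_0^2+y^2}\log\frac1{|g(iy)|}\,dy .$$
The integrand is nonnegative. Keep only the part with $y=-(r/\omega+\omega/r)$, $0<\omega\le r/2$, where $g(iy)=f(i\omega)$. In the variable $\omega$ the weight is
$$\frac{y_0}{\pi}\,\frac{r-\omega^2/r}{y_0^2\omega^2+(r+\omega^2/r)^2},$$
which is continuous and positive on $[0,r/2]$. ∎

## III. Problem Formulation

Consider the plant
$$\dot x(t)=Ax(t)+B\,[u(t)+d(t)],\qquad x(t)\in\mathbb R^n. \tag{2}$$
The state is measured exactly and $A$ is unknown. The known matrix $B$ is either $I$, the fully actuated case, or $e_1$, the single-input case. The disturbance is a measurable function with $\|d(t)\|\le\delta$.

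### A. Magnitude and Rate Limits

An input is *admissible* if it is Lipschitz and
$$u(0)=0,\qquad \|u(t)\|\le U,\qquad \|\dot u(t)\|\le R\ \text{ a.e.} \tag{3}$$
These are the elliptical limits of [7] with equal axes. The limiter in [7], started from rest, produces admissible inputs.

### B. Guaranteed Radius

A *controller* is any rule that determines $u(t)$ from the record of $x$ on $[0,t]$. No restriction is placed on its order, smoothness, or computational effort.

**Definition 2.** A controller *holds the radius* $\rho$ on a set $\mathcal A$ at level $\delta$ if the following are true for every $A\in\mathcal A$, every $\|x(0)\|\le\rho$, and every disturbance bounded by $\delta$:

- the closed loop has a unique solution on each interval $[0,T]$;
- the input is admissible;
- $x$ is bounded on $[0,\infty)$.

The supremum of the radii held by some controller is $\rho^*(\mathcal A,\delta)$, taken to be zero if there are none.

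Thus $\rho^*(\{A\},\delta)$ is the radius available when the plant is known. Only boundedness is required, so an upper bound on $\rho^*$ also applies to stabilization and to tracking of the zero command with bounded state.

### C. Plant Class

For $0<h\le\theta$, define
$$\mathcal A_n=\{A\in\mathbb R^{n\times n}:\ \|A\|\le\theta,\ H(A)\le h\}.$$
With $B=I$ and $d=0$, these plants satisfy Assumptions 1–5 of [7]. In the notation of that paper, take $A_p=0$, $B_p=C_p=C_{pz}=\Lambda^*=I$, $D_{pz}=0$, and $\Theta_p^{*T}=A$.

Two radii will be compared:
$$r_{\rm kn}=\frac{\min(U,R/\theta)}{h},\qquad r_{\rm rob}=\frac{R}{\theta^2}\left(1-e^{-\theta U/R}\right). \tag{4}$$
The second equals $\int_0^\infty e^{-\theta t}\min(Rt,U)\,dt$, the radius of the scalar plant $\dot x=\theta x+u$. Since $r_{\rm rob}\le\min(U,R/\theta)/\theta$, the ratio $r_{\rm kn}/r_{\rm rob}$ is at least $\theta/h$.

Rescaling $t$ and $x$ by $\theta$ replaces $(\theta,h,R)$ by $(1,h/\theta,R/\theta)$ and leaves $U$ and $\delta$ unchanged. All lemmas and proofs therefore take $\theta=1$. The letter $C$ and the symbols $O(\cdot)$, $o(\cdot)$ may depend on fixed parameters such as $U,R,h,\gamma,\rho$. They never depend on $n$, on the member of a plant family, or on the input.

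## IV. Plant and Control Design

Section IV-A constructs the plants used in the lower bound. The remaining subsections construct the controllers. Proofs are given in the appendices.

### A. A Family of Weakly Unstable Plants

Fix $\gamma\in(0,1/4)$. Choose $\alpha\in(\gamma,1/4)$ and $\nu_0\in(0,1/4]$ with $\alpha(1-4\nu_0^2)>\gamma$. Set
$$a=n^{-\alpha},\qquad b=1-2a,\qquad p=n^{-3/4},\qquad J=[\nu_0,2\nu_0].$$
Let $S$ be the shift matrix, with $Se_k=e_{k+1}$ for $k<n$ and $Se_n=0$. The nominal plant is the Hurwitz matrix
$$A_0=-aI+bS.$$

For $\nu\in J$, the pole to be created is $\lambda_\nu=p+ia\nu$. Define
$$\xi_\nu=\frac{\lambda_\nu}{a},\qquad j=\left\lceil\frac{n\nu^2}{1+\nu^2}\right\rceil,\qquad Q(\xi)=\frac{\xi^j}{(1+\xi)^n}.$$
The function $Q$ is a band-pass filter that peaks near $\xi=i\nu$. Let $\ell(\xi)=\ell_0+\ell_1\xi$ have real coefficients and satisfy $\ell(\xi_\nu)=|Q(\xi_\nu)|/Q(\xi_\nu)$. Define the real vector $\Theta_\nu$ by the partial fraction expansion
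$$G_\nu(z):=\frac{\ell(z/a)\,Q(z/a)}{|Q(\xi_\nu)|}=\sum_{k=1}^n\frac{\Theta_{\nu,k}\,b^{k-1}}{(z+a)^k}. \tag{5}$$
The family is
$$A_\nu=A_0+e_1\Theta_\nu^T,\qquad \mathcal F_n=\{A_0\}\cup\{A_\nu:\nu\in J\}.$$
The left eigenvectors will be compared with the polynomial curve
$$w(z)=(1,\zeta,\dots,\zeta^{n-1})^T,\qquad \zeta=(z+a)/b. \tag{6}$$

**Lemma 2.** For all large $n$ and all $\nu\in J$:

(i) $\|\Theta_\nu\|_1\le e^{-3n}n^{-\gamma n}$ and $\|A_\nu\|\le1$. Every eigenvalue $z$ of $A_\nu$ satisfies $|z+a|\le n^{-\gamma}$.

(ii) There is a vector $w_\nu$ with $w_\nu^TA_\nu=\lambda_\nu w_\nu^T$, $\|w_\nu\|\le3$, and $\|w_\nu-w(\lambda_\nu)\|\le4\|\Theta_\nu\|_1$.

(iii) $H(A_\nu)\le h_n:=Cn^{-(1-4\alpha)/8}$. In particular, $h_n\to0$.

The uncertainty is matched for both choices of $B$. The single-input plants also satisfy Assumptions 1–5 of [7], with $A_p=A_0$, $B_p=e_1$, $C_p=I$, $C_{pz}=e_1^T$, $D_{pz}=0$, $\Lambda^*=1$, and $\Theta_p^*=\Theta_\nu$. The only invariant zeros that occur are at $-a$.

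### B. Fixed-Gain Control

Let $B=I$ and $\varepsilon>0$. Set $u=0$ on $[0,\varepsilon^3]$, and afterwards use
$$\dot u=-\frac{R\,\hat\sigma}{\max(\|\hat\sigma\|,\varepsilon^2)},\qquad \hat\sigma(t)=\frac{x(t)-x(t-\varepsilon^3)}{\varepsilon^3}+\varepsilon x(t). \tag{7}$$
This is a linear law passed through an elliptical rate limiter. It contains no parameter estimate.

**Lemma 3.** For every $0<\rho<r_{\rm rob}$ there is an $\varepsilon>0$, depending only on $\rho,U,R$, such that (7) holds the radius $\rho$ on $\{A:\|A\|\le1\}$ at level $\varepsilon^3$, in every dimension.

### C. Low-Gain Control

Let $(\hat A,B)$ be controllable with $\|\hat A\|\le1$ and $H(\hat A)\le h\le1$. Choose $\kappa\in[h/(2n),h/n]$ so that $\bar A=\hat A+\kappa I$ has no eigenvalue on the imaginary axis. Let $P$ be given by Proposition 2. Then
$$\operatorname{tr}(B^TPB)=2H(\bar A)\le2(h+n\kappa)\le4h. \tag{8}$$
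The control input is
$$u(t)=-\beta(t)B^TPx(t),\qquad \beta(t)=\min(t,1). \tag{9}$$

**Lemma 4.** Suppose $\|P\|\le5h$, and put $\Gamma=n(12/\kappa)^n$. Let $\dot x=\hat Ax+Bu+g$ with $u$ given by (9). If $\|x(0)\|\le\varrho$ and $\|g\|\le\kappa\varrho$ on $[0,t^*)$, then on that interval
$$\|u\|\le C_0h\varrho,\qquad \|\dot u\|\le C_0h\varrho,\qquad \|x\|\le C_0\Gamma\varrho,$$
where $C_0\ge1$ is an absolute constant.

For $B=I$, the hypothesis on $P$ follows from (8). For $B=e_1$, it is supplied by the next lemma.

**Lemma 5.** If $B=e_1$, $\hat A=A_\nu$, and $h=h_n$, then $\|P\|\le5h_n$ for all large $n$ and all $\nu\in J$.

### D. Identification

Let $B=I$ and $\tau=n^{-2}$. Divide $[0,4/n]$ into $n$ intervals of length $4\tau$. On the $k$th interval, with $t$ measured from its start, apply
$$u(t)=R\max(\tau-|t-3\tau|,\,0)\,e_k. \tag{10}$$
This input is admissible for large $n$ and ends at zero. Then select $\hat A\in\mathcal A_n$ such that
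$$\|\dot x-\hat Ax-u\|\le\delta\quad\text{a.e. on }[0,4/n].$$
The set of such matrices is compact and contains $A$. Take its lexicographically first element.

**Lemma 6.** Fix $\varrho>0$. For all large $n$, if $A\in\mathcal A_n$, $\|x(0)\|\le\varrho/2$, and $\delta\le n^{-4}$, then
$$\|x(4/n)\|\le\varrho,\qquad \|\hat A-A\|\le64\,n^{9/2}\delta/R .$$

## V. Stability Analysis

Section V-A shows that any input loses almost all of the family $\mathcal F_n$. Sections V-B and V-C combine this fact with the controllers of Section IV. Throughout, $\delta_n=Un^{-\gamma n}$.

### A. Loss of Boundedness

**Lemma 7.** Let $0<\gamma<1/4$. Suppose that $B=I$ and $\rho>r_{\rm rob}$, or that $B=e_1$ and $\rho>0$. For all large $n$ there is an initial state $x_0$, with $\|x_0\|=\rho$, that has the following property.

Let $u^0$ be any admissible input, and let $x^0$ be the undisturbed response of $A_0$ to $u^0$ from $x_0$. Define
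$$d_\nu(t)=-B^Te_1\Theta_\nu^Tx^0(t)\ \text{ for } t\le n,\qquad d_\nu(t)=0\ \text{ for } t>n. \tag{11}$$

(a) For every $\nu\in J$, $\|d_\nu\|\le\delta_n$, and the response of $A_\nu$ to $(x_0,u^0,d_\nu)$ equals $x^0$ on $[0,n]$.

(b) There is a set $E\subset J$ of Lebesgue measure at most $Cn^{\alpha-1/4}\log n=o(1)$ such that, for $\nu\in J\setminus E$, the response of $A_\nu$ to $(x_0,u,d_\nu)$ is unbounded for every admissible $u$ that agrees with $u^0$ on $[0,n]$.

*Proof.* Since $\|A_0\|\le1$, we have $\|x^0(t)\|\le e^n(\rho+Un)$ on $[0,n]$. Lemma 2(i) then gives $\|d_\nu\|\le\delta_n$. As $BB^Te_1=e_1$, the disturbance cancels the term $e_1\Theta_\nu^Tx^0$. This proves (a).

For (b), define the function
$$F(z)=w(z)^T\left[x_0+\int_0^\infty e^{-zt}Bu^0(t)\,dt\right], \tag{12}$$
which is analytic for $\operatorname{Re}z>0$ and does not depend on $\nu$. Step 1 shows that $F$ is bounded away from zero at one real point. Step 2 shows that $F$ is very small at the pole of any plant that can be kept bounded. Step 3 compares the two.

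*Step 1.* We choose $x_0$ and constants $0<s<r$, the latter independent of $n$, so that
$$F(p+s)\ge c_1>0,\qquad |F(p+z)|\le C_1/p\quad\text{for }|z|\le r,\ \operatorname{Re}z\ge0. \tag{13}$$

Let $B=I$. Since $\rho>r_{\rm rob}$, continuity provides $s\in(0,1)$ with
$$c_1:=\rho-\int_0^\infty e^{-st}\min(Rt,U)\,dt>0 .$$
Take $r\in(s,1)$ and $x_0=\rho\,w(p+s)/\|w(p+s)\|$. By (3), $\|u^0(t)\|\le\min(Rt,U)$. Hence
$$F(p+s)\ge c_1\|w(p+s)\|\ge c_1 .$$
For large $n$ and $|z|\le r$, we have $|p+z+a|/b\le(1+r)/2<1$, so $\|w(p+z)\|\le C$. The bracket in (12) has norm at most $\rho+U/p$ when its argument has real part at least $p$. This gives (13).

Let $B=e_1$. Take $x_0=\rho e_1$, $s=2U/\rho$, and $r=2s$. Then $F(z)=\rho+\int_0^\infty e^{-zt}u^0(t)\,dt$, and (13) holds with $c_1=\rho/2$.

*Step 2.* Suppose that the response $x$ of $A_\nu$ is bounded for some admissible $u$ that agrees with $u^0$ on $[0,n]$. The coordinate $q=w_\nu^Tx$ satisfies
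$$\dot q=\lambda_\nu q+w_\nu^TB(u+d_\nu).$$
Because $q$ is bounded and $\operatorname{Re}\lambda_\nu=p>0$,
$$w_\nu^Tx_0+\int_0^\infty e^{-\lambda_\nu t}w_\nu^TB(u+d_\nu)\,dt=0 .$$
Subtract this identity from (12) evaluated at $\lambda_\nu$. Three terms remain, arising from $w(\lambda_\nu)-w_\nu$, from $u^0-u$ after time $n$, and from $d_\nu$. By Lemma 2 and $pn=n^{1/4}$,
$$|F(\lambda_\nu)|\le4\|\Theta_\nu\|_1\Big(\rho+\frac Up\Big)+\frac{6Ue^{-pn}}{p}+\frac{3\delta_n}{p}\le\frac{C_2}{p}\,e^{-n^{1/4}} . \tag{14}$$

*Step 3.* Let $E$ be the closed set of $\nu\in J$ with $|F(\lambda_\nu)|\le C_2p^{-1}e^{-n^{1/4}}$. By Step 2, it suffices to bound its measure $|E|$. Apply Lemma 1 to $f(z)=pF(p+z)/C_1$. For large $n$, the frequencies $a\nu$ with $\nu\in J$ lie in $[0,r/2]$. Therefore
$$a\,|E|\left(n^{1/4}-\log\frac{C_2}{C_1}\right)\le C_{s,r}\log\frac{C_1}{c_1p}=O(\log n).$$
Since $a=n^{-\alpha}$, part (b) follows. ∎

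The lemma applies to feedback as follows. Suppose a controller holds such a radius $\rho$ on $\mathcal F_n$ at level $\delta_n$. Run it on $A_0$ from $x_0$ without disturbance, and let $u^0$ be the resulting input. By (a), causality, and uniqueness, it produces the same input on $[0,n]$ for every pair $(A_\nu,d_\nu)$. For large $n$ the set $J\setminus E$ is nonempty, and (b) gives a contradiction. Hence, for $0<\gamma<1/4$,
$$\limsup_{n\to\infty}\rho^*(\mathcal F_n,\delta_n)\le\begin{cases}r_{\rm rob},&B=I,\\[2pt] 0,&B=e_1.\end{cases} \tag{15}$$

### B. Fully Actuated Plants

The main result can now be stated for general $\theta$.

**Theorem 1.** Let $B=I$, and fix $U,R>0$ and $0<h\le\theta$. There is an absolute constant $c>0$ for which the following hold.

(i) *Known plant.* If $A\in\mathcal A_n$ and $\delta\le c\min(U,R/\theta)/n$, then $\rho^*(\{A\},\delta)\ge c\,r_{\rm kn}$. For $n\ge2$, some $A\in\mathcal A_n$ has $\rho^*(\{A\},0)\le2r_{\rm kn}$.

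(ii) *Recovery by adaptation.* If $\gamma>1$, then for all large $n$,
$$\rho^*(\mathcal A_n,Un^{-\gamma n})\ge c\,r_{\rm kn}.$$

(iii) *Exact limit.* If $0<\gamma<1/4$, then
$$\lim_{n\to\infty}\rho^*(\mathcal A_n,Un^{-\gamma n})=\frac{R}{\theta^2}\left(1-e^{-\theta U/R}\right).$$

Further,
$$\lim_{\delta\downarrow0}\ \inf_{n\ge1}\ \rho^*(\mathcal A_n,\delta)=\frac{R}{\theta^2}\left(1-e^{-\theta U/R}\right). \tag{16}$$

*Proof.* Take $\theta=1$, $c=1/(2C_0)$, and $\varrho=\min(U,R)/(C_0h)$. With this $\varrho$, the input bounds of Lemma 4 imply (3). Also,
$$\kappa\varrho\ge c\min(U,R)/n. \tag{17}$$

*Part (i).* Lemma 4 with $\hat A=A$ and $g=d$ shows that (9) holds the radius $\varrho\ge c\,r_{\rm kn}$.

For the upper bound, let $\lambda$ have modulus one and real part $h/2$. Let $A$ act as multiplication by $\lambda$ on the complex coordinate $q=x_1+ix_2$, and as zero on the other coordinates. Then $A\in\mathcal A_n$. With $v=u_1+iu_2$, boundedness requires
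$$q(0)=-\int_0^\infty e^{-\lambda t}v\,dt=-\frac1\lambda\int_0^\infty e^{-\lambda t}\dot v\,dt .$$
Thus $|q(0)|\le2\min(U,R)/h$.

*Part (ii).* Let $\|x(0)\|\le\varrho/2=c\,r_{\rm kn}$. Apply the identification input (10), restart the clock, and apply (9) with the estimate $\hat A$. By Lemma 6, the second stage starts with $\|x\|\le\varrho$. Its perturbation is $g=(A-\hat A)x+d$.

As long as $\|x\|\le2C_0\Gamma\varrho$, Lemma 6 and $\Gamma\le n(24n/h)^n$ give
$$\|g\|\le Cn^{9/2}\,\Gamma\,\delta_n\le e^{Cn}n^{-(\gamma-1)n}.$$
By (17), this is below $\kappa\varrho$ for large $n$. Lemma 4 then gives $\|x\|\le C_0\Gamma\varrho$, so the value $2C_0\Gamma\varrho$ is never reached. The state is bounded and the input is admissible for all time.

*Part (iii).* By Lemma 2, $\mathcal F_n\subset\mathcal A_n$ for large $n$. Hence (15) bounds the upper limit by $r_{\rm rob}$. Since $\delta_n\to0$, Lemma 3 bounds the lower limit from below by $r_{\rm rob}$.

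Finally, $\rho^*$ is nonincreasing in $\delta$. Part (iii) therefore gives $\inf_n\rho^*(\mathcal A_n,\delta)\le r_{\rm rob}$ for every $\delta>0$. The level in Lemma 3 does not depend on $n$, and (16) follows. ∎

### C. Single-Input Plants

With one input, no positive radius survives in the limit.

**Theorem 2.** Let $B=e_1$, and fix $U,R>0$ and $0<\gamma<1/4$. For large $n$, the matrices in $\mathcal F_n$ have norm at most one and lie within $n^{-\gamma n}$ of the known Hurwitz matrix $A_0$. As $n\to\infty$,
$$\inf_{A\in\mathcal F_n}\rho^*(\{A\},Un^{-\gamma n})\to\infty,\qquad \rho^*(\mathcal F_n,Un^{-\gamma n})\to0 .$$

*Proof.* The first assertion is Lemma 2(i), and the second limit is (15). For the known plant $A_0$, the input $u=0$ holds every radius. For the known plant $A_\nu$, apply Lemmas 4 and 5 with $h=h_n$, $g=e_1d$, and $\varrho=\min(U,R)/(C_0h_n)$. By (17), $\delta_n\le\kappa\varrho$ for large $n$. Thus (9) holds the radius $\varrho$, which tends to infinity. ∎

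**Remark 1.** Theorem 1 describes how far a guarantee like that of [7] can be improved on $\mathcal A_n$. In the disturbance-free model of [7], the radius can be raised to order $r_{\rm kn}$ for large $n$, and that order is optimal. If a guarantee must tolerate a disturbance bound that is positive and independent of $n$, then no design holds any radius above $r_{\rm rob}$ in all dimensions. For $h=0$ with all plants Hurwitz, by contrast, zero input holds every radius.

**Remark 2.** Suppose $h<c\theta$, and fix a radius strictly between $r_{\rm rob}$ and $c\,r_{\rm kn}$. By Theorem 1, the supremum $\delta_c(n)$ of the levels at which it can be held on $\mathcal A_n$ satisfies
$$\left(\tfrac14-o(1)\right)n\log n\le\log\frac{U}{\delta_c(n)}\le\left(1+o(1)\right)n\log n .$$
Equivalently, as $\delta\to0$, the radius is lost at a plant order proportional to $\log(1/\delta)/\log\log(1/\delta)$.

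**Remark 3.** Randomization does not avoid the lower bound. On $[0,n]$, the disturbance (11) is a fixed linear function of the current state, and Lemma 7(b) holds for each value of a random seed. By Fubini's theorem, any measurable randomized controller with admissible inputs loses some fixed plant $A_\nu$ with probability $1-o(1)$.

**Remark 4.** The lower bound also holds with sensor noise in place of the disturbance. With $d=0$, the responses of $A_\nu$ and $A_0$ to $u^0$ differ on $[0,n]$ by at most $ne^{2n}(\rho+Un)\|\Theta_\nu\|\le\delta_n$. A measurement error of this size makes the two records equal. Steps 1–3 then apply with $d_\nu=0$.

## VI. Conclusion

This paper determined the largest radius that any controller can guarantee, uniformly in the plant order and under a vanishing positive disturbance, for fully actuated plants with Euclidean magnitude and rate limits. The radius depends on the norm bound of the state matrix and not on the positive bound on its total instability, and fixed-gain control approaches it. Adaptation recovers the worst-case known-plant radius up to a constant once the disturbance falls below a level $Un^{-\Theta(n)}$. For a single-input family, the guaranteed radius tends to zero although each known plant has an arbitrarily large one.

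The lower bounds are asymptotic in $n$ and make no numerical claim about low-order aircraft models. The exponents $1/4\le\gamma\le1$ remain open.

## Appendix A: Proof of Lemma 2

Put $L=np/a=n^{1/4+\alpha}$, so that $\xi_\nu=L/n+i\nu$ and $L/n\to0$. Since $|\ell(\xi_\nu)|=1$ and $\operatorname{Im}\xi_\nu\ge\nu_0$, we have $|\ell_0|+|\ell_1|\le C$. Also $j\le4\nu_0^2n+1$, so $G_\nu$ has relative degree at least two for large $n$.

The $k$th entry of $(zI-A_0)^{-1}e_1$ is $b^{k-1}/(z+a)^k$. Hence (5) gives
$$\det(zI-A_\nu)=(z+a)^n\,(1-G_\nu(z)). \tag{18}$$

### A. Part (i)

Expand
$$\ell(\xi)\,\xi^j=\sum_{m=0}^{j+1}q_m(1+\xi)^m,\qquad \sum_m|q_m|\le C2^j .$$
Comparison with (5) gives
$$\Theta_{\nu,k}=\frac{b\,q_{n-k}\,(a/b)^k}{|Q(\xi_\nu)|}\quad\text{for }k\ge n-j-1,$$
and the other entries vanish. For large $n$, $|Q(\xi_\nu)|\ge(\nu_0/2)^n$ and $a/b\le2a\le1$. Thus
$$\|\Theta_\nu\|_1\le e^{Cn}a^{\,n-j-1}\le e^{Cn}n^{-\alpha(1-4\nu_0^2)n}\le e^{-3n}n^{-\gamma n}.$$
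It follows that $\|A_\nu\|\le1-a+\|\Theta_\nu\|\le1$. If $|z+a|>n^{-\gamma}$, then $|G_\nu(z)|\le\|\Theta_\nu\|_1n^{\gamma n}<1$, and by (18) the point $z$ is not an eigenvalue.

### B. Part (ii)

By construction $G_\nu(\lambda_\nu)=1$, so $\lambda_\nu$ is an eigenvalue. With $\zeta=(\lambda_\nu+a)/b$, the entries of a left eigenvector satisfy
$$w_{k+1}=\zeta w_k-\Theta_{\nu,k}\,w_1/b,\qquad k<n .$$
Hence $w_1\neq0$, and we normalize $w_1=1$. For large $n$, $|\zeta|\le1/2$ and $b\ge1/2$. Comparing the recursion with (6) gives
$$\|w_\nu-w(\lambda_\nu)\|_1\le\frac{\|\Theta_\nu\|_1}{b(1-|\zeta|)}\le4\|\Theta_\nu\|_1 .$$
Since $\|w(\lambda_\nu)\|\le2$, we also have $\|w_\nu\|\le3$.

### C. Part (iii)

Proposition 1 and (18) give
$$H(A_\nu)\le\frac a\pi\int_0^\infty\log\bigl(1+|G_\nu(ia\eta)|\bigr)\,d\eta. \tag{19}$$
Define
$$\psi(\eta)=\frac{\nu^2}{1+\nu^2}\log\eta-\frac12\log(1+\eta^2).$$
The choice of $j$ gives $|Q(i\eta)|\le(1+\eta)e^{n\psi(\eta)}$. The inequalities $|\xi_\nu|\ge\nu$ and $|1+\xi_\nu|\le(1+L/n)|1+i\nu|$ give $|Q(\xi_\nu)|\ge\nu_0e^{n\psi(\nu)-L}$. Therefore
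$$|G_\nu(ia\eta)|\le C(1+\eta)^2\exp\bigl(L-n[\psi(\nu)-\psi(\eta)]\bigr).$$

Next,
$$\psi'(\eta)=\frac{\nu^2-\eta^2}{(1+\nu^2)\,\eta\,(1+\eta^2)} .$$
As $\nu\le1/2$, we have $|\psi'(\eta)|\ge\frac25|\eta-\nu|$ on $(0,1]$ and $-\psi'(\eta)\ge\frac{3}{10\eta}$ on $[1,\infty)$. Integration yields
$$\psi(\nu)-\psi(\eta)\ge\begin{cases}\frac15(\eta-\nu)^2,&0<\eta\le1,\\[2pt] \frac1{20}+\frac3{10}\log\eta,&\eta\ge1.\end{cases}$$

Split the integral in (19) into three parts.

1. For $\eta\le1$ with $|\eta-\nu|\le\sqrt{10L/n}$, the integrand is at most $L+C$. This part is $O(L^{3/2}n^{-1/2})$.
2. On the rest of $(0,1]$, the integrand is at most $Ce^{-L}$.
3. The part over $[1,\infty)$ is at most $Ce^{L-n/20}\int_1^\infty\eta^{2-3n/10}\,d\eta$.

The last two parts decay faster than every power of $n$. Hence
$$H(A_\nu)\le CaL^{3/2}n^{-1/2}=Cn^{-(1-4\alpha)/8}.\qquad∎$$

## Appendix B: Proofs of Lemmas 3–6

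### A. Lemma 3

Let $t_1=\log\bigl(R/(R-\rho)\bigr)$. The condition $\rho<r_{\rm rob}$ is equivalent to $Rt_1<U$. The closed loop is a retarded equation with a globally Lipschitz right-hand side, so it has a unique global solution. The rate limit holds by construction.

Work on the maximal interval $[0,t^*)$ on which $\|x\|<U$ and $\|u\|<U$. In this proof, constants depend only on $\rho,U,R$, and $\varepsilon$ is small. Define
$$v=Ax+u,\qquad \sigma=v+\varepsilon x .$$
Then $\dot x=v+d$, $\|\dot x\|\le3U$, and $\|\dot v\|\le3U+R$. Consequently $\|\hat\sigma-\sigma\|\le C\varepsilon^3$ for $t\ge\varepsilon^3$. Also,
$$\dot\sigma=(A+\varepsilon I)(\sigma-\varepsilon x+d)+\dot u .$$

Whenever $t\ge\varepsilon^3$ and $\|\sigma\|\ge2\varepsilon^2$, we have $\|\hat\sigma\|\ge\varepsilon^2$ and
$$\sigma^T\hat\sigma/\|\hat\sigma\|\ge\|\sigma\|-2C\varepsilon^3\ge(1-C\varepsilon)\|\sigma\| .$$
At almost all such times, for a constant $K$,
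$$\frac{d}{dt}\|\sigma\|\le\|\sigma\|-R+K\varepsilon .$$
Increase $K$ so that $\|\sigma\|\le\rho+K\varepsilon$ on $[0,\varepsilon^3]$. The right-hand side above is negative at $\|\sigma\|=2\varepsilon^2$, so comparison gives
$$\|\sigma(\varepsilon^3+t)\|\le\max\bigl(y(t),2\varepsilon^2\bigr),\qquad y(t)=R-K\varepsilon-(R-\rho-2K\varepsilon)e^t .$$
The decreasing function $y$ vanishes at $t_\varepsilon=t_1+O(\varepsilon)$, and
$$\int_0^{t_\varepsilon}y\,dt=Rt_1-\rho+O(\varepsilon).$$

Up to time $\varepsilon^3+t_\varepsilon$, the rate limit gives $\|u\|\le Rt_1+O(\varepsilon)$. Integrating $\dot x=\sigma-\varepsilon x+d$ gives the same bound for $\|x\|$.

After that time, $\|\sigma+d\|\le3\varepsilon^2$, so $\|x\|$ cannot increase while it exceeds $3\varepsilon$. Since $u=\sigma-(A+\varepsilon I)x$, both $\|x\|$ and $\|u\|$ remain at most $Rt_1+O(\varepsilon)$. This is strictly less than $U$ for small $\varepsilon$, and hence $t^*=\infty$. ∎

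### B. Lemma 4

Let $V=x^TPx$. Equation (1) gives
$$\dot V=-2\kappa V+(1-2\beta)\|B^TPx\|^2+2x^TPg .$$
Using $\|Px\|^2\le5hV$ and $h\le1$,
$$\dot V\le\begin{cases}5V+2\kappa\varrho\sqrt{5hV},&t\le1,\\[2pt] -2\kappa V+2\kappa\varrho\sqrt{5hV},&t\ge1.\end{cases}$$
As $V(0)\le5h\varrho^2$, comparison gives $\sqrt V\le2e^{5/2}\sqrt{5h}\,\varrho$. Thus
$$\|u\|\le\|Px\|\le10e^{5/2}h\varrho .$$

A second use of (1) gives
$$P\dot x=\bigl(-\hat A^T-2\kappa I+(1-\beta)PBB^T\bigr)Px+Pg .$$
Therefore
$$\|\dot u\|\le\|Px\|+\|P\dot x\|\le9\|Px\|+5h\varrho .$$

On $[0,1]$, $\|\dot x\|\le6\|x\|+\varrho$, so $\|x\|\le2e^6\varrho$. Afterwards, $\dot x=Mx+g$ with $M=\hat A-BB^TP$. This matrix has norm at most $6$, and its eigenvalues have real part below $-\kappa$. By Proposition 3, both $\sup_{t\ge0}\|e^{Mt}\|$ and $\int_0^\infty\|e^{Mt}\|\,dt$ are at most $\Gamma$. Hence $\|x\|\le(2e^6+1)\Gamma\varrho$. All three claims hold with $C_0=1200$. ∎

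### C. Lemma 5

By (1), the kernel of $P$ is invariant under $\bar A$. Give $\mathbb C^n/\ker P$ the inner product defined by $P$. Let $\tilde A$ be the operator induced by $\bar A$, and let $\tilde e$ be the class of $e_1$. Equations (1) and (8) become
$$\tilde A+\tilde A^*=\tilde e\tilde e^*,\qquad \|\tilde e\|^2=P_{11}\le4h_n .$$

Choose an orthonormal basis in which $\tilde A$ is upper triangular. Its strictly upper triangular part equals that of $\tilde e\tilde e^*$, and so has Frobenius norm at most $4h_n$. Its diagonal entries are eigenvalues of $\bar A$, which are $o(1)$ by Lemma 2(i). Thus $\|\tilde A\|=o(1)$.

Put $y_k=\sqrt{P_{kk}}$, the norm of the class of $e_k$. For $k<n$, the identity
$$be_{k+1}=\bar Ae_k+(a-\kappa)e_k-\Theta_{\nu,k}e_1$$
gives
$$by_{k+1}\le(\|\tilde A\|+a+\kappa)\,y_k+|\Theta_{\nu,k}|\,y_1 .$$
Summing over $k$ and using $b\to1$ yields $\sum_ky_k\le(1+o(1))y_1$. Therefore
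$$\|P\|\le\operatorname{tr}P\le(1+o(1))P_{11}\le5h_n$$
for large $n$. ∎

### D. Lemma 6

On $[0,4/n]$, for large $n$,
$$\|x\|\le e^{4/n}\bigl(\varrho/2+4(U+\delta)/n\bigr)\le\varrho .$$
In the local time of the $k$th interval, form
$$\Delta_k=x(3\tau)-3x(2\tau)+3x(\tau)-x(0).$$
The free response contributes $(e^{A\tau}-I)^3x(0)=O(\tau^3)$. The disturbance contributes $O(\delta\tau)=O(\tau^3)$. The input (10) affects only the sample at $3\tau$, where it contributes $\frac12R\tau^2e_k+O(\tau^3)$.

The matrix $\Delta=[\Delta_1,\dots,\Delta_n]$ therefore satisfies
$$\|\Delta-\tfrac12R\tau^2I\|\le C\sqrt n\,\tau^3 .$$
Since $\sqrt n\,\tau\to0$, we obtain $\|\Delta^{-1}\|\le4/(R\tau^2)$ for large $n$.

Both $A$ and $\hat A$ are consistent with the data. Hence $\|(\hat A-A)x(t)\|\le2\delta$ almost everywhere on $[0,4/n]$, and everywhere by continuity. It follows that $\|(\hat A-A)\Delta_k\|\le16\delta$, and
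$$\|\hat A-A\|\le16\sqrt n\,\delta\,\|\Delta^{-1}\|\le64\,n^{9/2}\delta/R .\qquad∎$$

## References

[1] G. Stein, "Respect the unstable," *IEEE Control Systems Magazine*, vol. 23, no. 4, 2003.

[2] L. Rundqwist and K. Ståhl-Gunnarsson, "Phase compensation of rate limiters in unstable aircraft," in *Proc. IEEE Int. Conf. Control Applications*, 1996.

[3] T. Hu and Z. Lin, *Control Systems with Actuator Saturation: Analysis and Design*. Birkhäuser, 2001.

[4] S. P. Kárason and A. M. Annaswamy, "Adaptive control in the presence of input constraints," *IEEE Trans. Automatic Control*, vol. 39, no. 11, 1994.

[5] S. Z. Yong and E. Frazzoli, "Asymptotic adaptive tracking with input amplitude and rate constraints and bounded disturbances," in *Proc. IEEE Conf. Decision and Control*, 2014.

[6] S. Chattopadhyay, S. Sukumar, and V. Natarajan, "Model reference adaptive control for state and input constrained linear systems," arXiv:2308.12170, 2023.

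[7] J. E. Gaudio, A. M. Annaswamy, M. A. Bolender, and E. Lavretsky, "Adaptive flight control in the presence of limits on magnitude and rate," arXiv:1907.11913, 2019.

[8] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Proc. Conf. Learning Theory*, 2021.

[9] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," in *Proc. Conf. Learning Theory*, 2022.

[10] X. Zeng, Z. Liu, Z. Du, N. Ozay, and M. Sznaier, "On the hardness of learning to stabilize linear systems," arXiv:2311.11151, 2023.

[11] X. Zeng, N. Ozay, and M. Sznaier, "Benefits of linear dynamic state feedback in co-stabilization," arXiv:2609.23692, 2026.

[12] V. Saligrama, "When can safe controllers adapt? Information before commitment," arXiv:2607.16895, 2026.

[13] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

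[14] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*. Princeton University Press, 2005.

[15] J. S. Freudenberg and D. P. Looze, "Right half plane poles and zeros and design tradeoffs in feedback systems," *IEEE Trans. Automatic Control*, vol. 30, no. 6, 1985.

[16] U. Helmke and M. Schönlein, "Uniform ensemble controllability for one-parameter families of time-invariant linear systems," *Systems & Control Letters*, vol. 71, 2014.

[17] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[18] B. Zhou, G. Duan, and Z. Lin, "A parametric Lyapunov equation approach to the design of low gain feedback," *IEEE Trans. Automatic Control*, vol. 53, no. 6, 2008.

[19] H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems*. Wiley, 1972.

[20] C. Van Loan, "The sensitivity of the matrix exponential," *SIAM J. Numerical Analysis*, vol. 14, no. 6, 1977.

[21] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.
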